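# Fixed Stopping Times and the Arrow of Time in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a finite irreducible Markov chain, not necessarily reversible. A rule that stops $M$ at a random time can approach the stationary distribution in $O(D)$ steps, where $D$ is a simple function of the hitting times. Stopping at a fixed time may take much longer. We determine how much longer, up to absolute constant factors.

Call a time scale $h$ *ambiguous* if two snapshots of the stationary chain, about $h$ steps apart, reveal neither which was taken first nor the exact lag. We prove that the ordinary mixing time has the same order as the minimum of $(D+h)^2/h$ over the ambiguous scales. For a lazy chain only the order of the snapshots matters. The same theorem holds for separation, with the Lovász–Winkler parameter $T_{\rm mix}$ in place of $D$.

It follows that a lazy chain with entropy production $e$ per step mixes in $O(D+eD^2)$ steps. This is best possible, and the case $e=0$ is Aldous's theorem on reversible chains. For the continuous-time chain we also prove such a bound from each individual starting distribution.

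## 1 Introduction

In practice a Markov chain is run for a prescribed number of steps. The theory is simpler when the number of steps may be random. Lovász and Winkler [13] showed that the least expected time in which a stopping rule reaches the stationary distribution is given by an exact formula in the hitting times. They also showed that a *blind* rule, which chooses its stopping time at random in advance, does nearly as well.

What remains is the passage from a blind rule to a fixed time. As remarked in [13], this passage can be expensive for an almost periodic chain. The lazy walk on a directed $n$-cycle can be stopped at a uniform vertex in $O(n)$ steps, but it needs order $n^2$ steps to mix. For reversible chains, lazy or in continuous time, only a constant factor is lost. This is a theorem of Aldous [1], and it underlies the equivalence between mixing times and hitting times of large sets found by Peres and Sousi [18] and Oliveira [16]. For general chains, hitting times of large sets govern only the averaged walk [3], [16].

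Several substitutes are known in the non-reversible case. Sousi and Winkler [22] characterize the mixing time by hitting times of *moving* sets. In $L^2$, Chatterjee [6] and Hermon [10] describe the relaxation of time averages, and Eberle and Lörler [8] recover relaxation at a fixed time from two independent copies of the process. Here we work in total variation and ask which property of a chain makes averaging necessary.

The answer is that the direction of time must be visible from two snapshots, or else the lag between them must be readable to within one step. Let $D$ be the discrepancy of the chain, defined in Section 2; it measures the time needed by a blind rule. Our main result (Theorems 6.1 and 6.2) is that for every finite irreducible chain the ordinary mixing time satisfies

$$T_{\rm fix}\ \asymp\ \min_{h\ \text{ambiguous}}\ \frac{(D+h)^2}{h}.$$

The constants are absolute. There is no logarithmic factor, and no dependence on the number of states or the stationary distribution. One of the two inequalities is elementary. The substance is that *every* ambiguous scale, however short, bounds the mixing time.

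For lazy chains the lag is never readable to within one step, and we get a zero–one law. If a fixed time loses a large factor $K$ against a blind rule, then on all scales $D/K\ll h\ll KD$ the order of two snapshots can be read off almost with certainty. This resembles the zero–two law of Ornstein and Sucheston [17], which compares two positive powers of a kernel. Here a power of the chain is compared with the same power of its reversal.

Entropy production limits how quickly the direction of time becomes visible (see [9]). In Section 7 we deduce that, for a lazy chain, the factor lost by stopping at a fixed time is at most a constant times one plus the entropy produced in $D$ steps. In Section 8 we use optimal stopping rules to prove a version for the continuous-time chain from a given start. We also prove a corresponding inequality for eigenvalues.

## 2 Notation and Preliminaries

Throughout, $M$ is the transition matrix of an irreducible chain on a finite set with at least two states. Its stationary distribution is $\pi$, and its reversal is $\hat M_{ij}=\pi_jM_{ji}/\pi_i$. The chain is *lazy* if $M_{ii}\ge1/2$ for all $i$. The letter $C$ denotes an absolute constant, not always the same, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

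For a signed measure we write $\|\mu\|=\frac12\sum_i|\mu_i|$. For functions we write $\pi(f)=\sum_i\pi_if(i)$, and we take inner products and $\|f\|_2$ in $L^2(\pi)$. If a distribution has density $f$ with respect to $\pi$, then one step later it has density $\hat Mf$.

Let $d(t)=\max_i\|M^t_{i\,\cdot}-\pi\|$, and put

$$T_{\rm fix}=\min\{t:\ d(t)\le\tfrac14\},\qquad T_{\rm sep}=\min\{t:\ M^t_{ij}\ge\tfrac34\pi_j\ \text{ for all } i,j\}.$$

A minimum over the empty set is infinite. Clearly $T_{\rm fix}\le T_{\rm sep}$. We use the following standard facts [12]. The quantity $\bar d(t)=\max_{i,j}\|M^t_{i\,\cdot}-M^t_{j\,\cdot}\|$ lies between $d(t)$ and $2d(t)$. Both $\bar d(t)$ and the separation $\max_{i,j}(1-M^t_{ij}/\pi_j)$ are submultiplicative in $t$. In particular,

$$d(t)\le2^{-\lfloor t/T_{\rm fix}\rfloor},\qquad \sum_{t\ge0}d(t)\le2T_{\rm fix}.\tag{1}$$

Let $H(i,j)$ be the mean hitting time, with $H(j,j)=0$. Let $H(\sigma,\tau)$ be the least mean length of a stopping rule from the distribution $\sigma$ to the distribution $\tau$. By Theorem 5.2 of [13],

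$$T_{\rm mix}:=\max_iH(i,\pi)=\max_i\max_j\big(H(i,j)-H(\pi,j)\big).$$

**Definition.** The *discrepancy* of $M$ is

$$D=\max_i\sum_j\pi_j\big(H(i,j)-H(\pi,j)\big)_+ .$$

Up to normalization this parameter is from [14]. It has the same order as the mixing time of the uniformly averaged walk (see [3], [14]), but we need only the inequalities proved in the next section.

We now make precise what two snapshots reveal. For positive integers $b$ and $h$, put

$$K_b(i,j)=\min(M^b_{ij},\hat M^b_{ij}),\qquad k_b(i)=\sum_jK_b(i,j),\qquad \ell_h(i)=\sum_j\min(M^h_{ij},M^{h+1}_{ij}).$$

The matrix $K_b$ is substochastic. It is self-adjoint, since $\pi_iK_b(i,j)=\min(\pi_iM^b_{ij},\pi_jM^b_{ji})$.

Suppose the states of the stationary chain at times $0$ and $b$ are shown to an observer in random order. The least possible probability of guessing the order wrongly is $\pi(k_b)/2$. Similarly, $\pi(\ell_h)/2$ is the least probability of error in deciding between two equally likely lags $h$ and $h+1$.

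**Definition.** Let

$$\alpha(h)=\frac1h\sum_{b=1}^h\pi(k_b),\qquad \beta(h)=\pi(\ell_h).$$

The scale $h$ is *ambiguous* if $\alpha(h)+\beta(h)\ge3/2$.

The proof uses the two kinds of uncertainty through the single number

$$\varepsilon(h)=\sum_i\pi_i\min\Big(\frac1h\sum_{b=1}^hk_b(i),\ \ell_h(i)\Big).$$

## 3 Elementary Properties

We always have $\alpha(h)+\beta(h)-1\le\varepsilon(h)\le\alpha(h)$, so $\varepsilon(h)\ge1/2$ on an ambiguous scale. For a lazy chain $M^{h+1}\ge M^h/2$ entrywise. Hence $\ell_h\ge1/2$, and

$$\varepsilon(h)\ge\alpha(h)/2\qquad\text{if $M$ is lazy.}\tag{2}$$

The numbers $\alpha(h)$ and $\beta(h)$ are the same for $M$ and $\hat M$. For a reversible chain $\alpha(h)=1$.

**Lemma 3.1** *For every distribution $\sigma$ and every integer $m\ge1$,*

$$\Big\|\frac1m\sum_{s=0}^{m-1}\sigma M^s-\pi\Big\|\le\frac{2D}{m}.\tag{3}$$

*Moreover $1/4\le D\le2T_{\rm fix}$ and $T_{\rm mix}\le\frac43T_{\rm sep}$. The discrepancies of $M$ and $\hat M$ are both at most $T_{\rm mix}$.*

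*Proof.* Let $\Pi$ be the matrix with all rows equal to $\pi$, and let $Z=(I-M+\Pi)^{-1}-\Pi$. Then $(I-M)Z=Z(I-M)=I-\Pi$, the rows of $Z$ sum to zero, and

$$Z_{ij}=\pi_j\big(H(\pi,j)-H(i,j)\big)$$

(see [2], Chapter 2). Thus $D=\max_i\|Z_{i\,\cdot}\|$. The measure in (3) equals $\frac1m(\sigma-\sigma M^m)Z$, which proves (3). Taking $m=1$ and starting from a state with $\pi_i\le1/2$ gives $D\ge1/4$.

If $T_{\rm fix}$ is finite then $Z=\sum_{t\ge0}(M^t-\Pi)$, and (1) gives $D\le2T_{\rm fix}$. Likewise $T_{\rm mix}=\max_{i,j}(-Z_{ij}/\pi_j)$ is at most the sum over $t$ of the separations, which is at most $\frac43T_{\rm sep}$.

Finally, $-Z_{ij}\le\pi_jT_{\rm mix}$, and for the reversed chain $-\hat Z_{ji}=-\pi_iZ_{ij}/\pi_j\le\pi_iT_{\rm mix}$. Summing positive parts along a row proves the last claim. □

**Lemma 3.2** *Every $h\ge16T_{\rm fix}$ is ambiguous.*

*Proof.* The law of two snapshots at lag $b$, in either order, is within $d(b)$ of $\pi\otimes\pi$. Hence $\pi(k_b)\ge1-2d(b)$, and (1) gives $\alpha(h)\ge1-4T_{\rm fix}/h\ge3/4$. Also $\beta(h)\ge1-2d(h)\ge3/4$. □

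We also need Rota's maximal inequality [19]. Its reversible case was brought into the study of mixing times by Basu, Hermon and Peres [5]; see also [11].

**Lemma 3.3** *For every function $f$ we have $\big\|\sup_{b\ge0}|M^b\hat M^bf|\big\|_2\le2\|f\|_2$.*

*Proof.* For the stationary chain $(X_t)$, the sequence

$$Y_b=\hat M^bf(X_b)=\mathrm E\big(f(X_0)\mid X_b,X_{b+1},\dots\big)$$

is a reverse martingale, and $M^b\hat M^bf(X_0)=\mathrm E(Y_b\mid X_0)$. Apply Doob's inequality to $\sup_b|Y_b|$ and then condition on $X_0$. □

## 4 Bounded Densities

From here until the end of the proof of Theorem 6.1, fix $h$ with $\varepsilon:=\varepsilon(h)>0$. Let $m$ be the least multiple of $h$ such that

$$m\ge2h+400D/\varepsilon^2,$$

and put

$$\Lambda=\frac{64m}{h\varepsilon^4}.$$

By (3), the average of the distribution of the chain over $m$ consecutive times is close to $\pi$. This still allows the density at each single time to be of order $m$. We first reduce $m$ to $m/h$ for a definite fraction of the mass. On the part $K_b$ of the kernel, $b$ steps forward may be regarded as $b$ steps backward, and this brings Lemma 3.3 into play.

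**Lemma 4.1** *For every state $x$ there are a time $u_0<2m$ and a probability density $g\le\Lambda$ such that*

$$M^{u_0}_{xi}\ge\frac{\varepsilon^2}{8}\,g(i)\,\pi_i\qquad\text{for all } i.$$

*Proof.* Let $f_s$ be the density at time $s$ of the chain started at $x$, and let $F=\frac1m\sum_{s<m}f_s$. Put $f'_s=f_s/\max(F,1)$ for $0\le s<m$, and $f'_s=0$ for all other integers $s$. Then

$$\sum_sf'_s=m\min(F,1)\le m,\qquad \pi\big(1-\min(F,1)\big)\le 2D/m .$$

For $0\le u<2m$ define

$$G_u=\frac1h\sum_{b=1}^hK_b^2f'_{u-2b}.$$

Since $K_b\le\hat M^b$ entrywise, $G_u\le f_u$.

The function $K_b^2\mathbf 1$ takes values in $[0,1]$, and its mean is $\|k_b\|_2^2\ge\pi(k_b)^2$. As $2h\le m$, every pair $(s,b)$ with $0\le s<m$ and $1\le b\le h$ contributes to exactly one $G_u$. Therefore

$$\sum_{u<2m}\pi(G_u)=\frac mh\sum_{b=1}^h\big\langle K_b^2\mathbf 1,\min(F,1)\big\rangle\ge m\Big(\alpha(h)^2-\frac{2D}m\Big)\ge\frac{m\varepsilon^2}2 .$$

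So we can choose $u_0<2m$ such that $G=G_{u_0}$ has $\pi(G)\ge\varepsilon^2/4$.

The function $w=\frac1h\sum_bf'_{u_0-2b}$ satisfies $\pi(w)\le1$ and $w\le m/h$, so $\|w\|_2^2\le m/h$. We now use self-adjointness, the entrywise bound $K_b^2\le M^b\hat M^b$, and Lemma 3.3:

$$\|G\|_2^2=\frac1h\sum_{b=1}^h\big\langle f'_{u_0-2b},K_b^2G\big\rangle\le\Big\langle w,\ \sup_bM^b\hat M^bG\Big\rangle\le2\|w\|_2\|G\|_2 .$$

Hence $\|G\|_2^2\le4m/h$.

Since $(y-\lambda)_+\le y^2/(4\lambda)$, truncating $G$ at the level $\lambda=8m/(h\varepsilon^2)$ removes mass at most $\varepsilon^2/8$. Thus $\min(G,\lambda)$ has mass at least $\varepsilon^2/8$. Let $g$ be this function divided by its mass. □

## 5 Smoothness in Time

We now follow the density $g$ forward and watch its value at one state as a function of time. If the same $b$ steps can lead from $i$ to $j$ and from $j$ to $i$, then the values at $i$ at times $u$ and $u+2b$ can differ only at the expense of a convex functional of the density. That functional is bounded, so such differences are rare.

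Let

$$A=\Big\{i:\ \frac1h\sum_{b=1}^hk_b(i)\ge\frac\varepsilon2\ \text{ and }\ \ell_h(i)\ge\frac\varepsilon2\Big\}.$$

By the definition of $\varepsilon$ we have $\pi(A)\ge\varepsilon/2$. At a state of $A$ only some of the lags $b$ need be available. The next lemma shows that these suffice.

**Lemma 5.1** *Let $0<\eta\le1$. Let $a_1,\dots,a_h\in[0,1]$ have average at least $\eta$, and let $\ell\ge\eta$. Then for $|\theta|\le\pi$,*

$$\frac1h\sum_{b=1}^ha_b\sin^2(b\theta)+\ell\sin^2(\theta/2)\ \ge\ \frac{\eta^3}{320}\min(1,h|\theta|)^2 .$$

*Proof.* In this lemma $\pi$ is the number. We may assume $\theta>0$. If $\theta>\eta/2$, the second term is at least $\eta(\theta/\pi)^2\ge\eta^3/(4\pi^2)$, which is enough.

Suppose $\theta\le\eta/2$, and put $\delta=\frac\eta8\min(1,h\theta)$. We count the $b\in\{1,\dots,h\}$ with $|b\theta-r\pi|<\delta$ for some integer $r\ge0$. The value $r=0$ accounts for at most $\delta/\theta$ of them. A value $r\ge1$ can occur only if $h\theta>r\pi-\delta\ge3r$, and it accounts for at most $2\delta/\theta+1$ of them. The total is at most

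$$\frac\delta\theta+\frac{h\theta}3\Big(\frac{2\delta}\theta+1\Big)\le\eta h\Big(\frac18+\frac1{12}+\frac16\Big)\le\frac{\eta h}2 .$$

The remaining $b$ carry total weight at least $\eta h/2$, and each satisfies $|\sin b\theta|\ge2\delta/\pi$. So the first term is at least $\frac\eta2(2\delta/\pi)^2$. This is enough, because $32\pi^2<320$. □

Let $g$ be any probability density, and let $g_u=\hat M^ug$. Fix a positive integer $t$. Put $\psi_u=\min(g_u,1)$ for $0\le u<t$, and $\psi_u=0$ for all other integers $u$. Define

$$\Delta(i)=\max_{1\le s\le h}\ \sum_{u\in\mathbb Z}\big(\psi_u(i)-\psi_{u+s}(i)\big)^2 .$$

**Lemma 5.2** *For every $t$ we have $\sum_{i\in A}\pi_i\Delta(i)\le C\varepsilon^{-3}h$.*

*Proof.* Let $\Phi(y)=y^2/2$ for $0\le y\le1$ and $\Phi(y)=y-1/2$ for $y\ge1$. Then $\Phi'(y)=\min(y,1)$. Since $\Phi''$ is the indicator of $[0,1]$, Taylor's formula gives

$$\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\ge\tfrac12\big(\Phi'(y)-\Phi'(z)\big)^2 .$$

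The numbers $E_u=\pi(\Phi(g_u))$ are non-increasing and lie in $[1/2,1]$. Hence

$$\sum_{u\ge0}(E_u-E_{u+r})\le r/2\qquad(r\ge1).\tag{4}$$

Apply the Taylor inequality with $y=g_u(i)$ and $z=g_{u+b}(j)$, and sum with weights $\pi_iM^b_{ij}=\pi_j\hat M^b_{ji}$. The linear term vanishes, since $g_{u+b}=\hat M^bg_u$. For $0\le u<u+b<t$ we get

$$\sum_{i,j}\pi_iM^b_{ij}\big(\psi_u(i)-\psi_{u+b}(j)\big)^2\le2(E_u-E_{u+b}).\tag{5}$$

Now compare both $\psi_u(i)$ and $\psi_{u+2b}(i)$ with $\psi_{u+b}(j)$, using the weights $\pi_iK_b(i,j)$. These are bounded both by $\pi_iM^b_{ij}$ and by $\pi_jM^b_{ji}$. Two applications of (5) give

$$\sum_i\pi_ik_b(i)\big(\psi_u(i)-\psi_{u+2b}(i)\big)^2\le4(E_u-E_{u+2b})\qquad(0\le u<u+2b<t).\tag{6}$$

The proof of (5) applies to $\min(g_u,1)$ at all times $u\ge0$. So we may also compare both $\psi_u(i)$ and $\psi_{u+1}(i)$ with $\min(g_{u+h+1}(j),1)$, using the weights $\pi_i\min(M^{h+1}_{ij},M^h_{ij})$. This gives

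$$\sum_i\pi_i\ell_h(i)\big(\psi_u(i)-\psi_{u+1}(i)\big)^2\le8(E_u-E_{u+h+1})\qquad(0\le u<u+1<t).\tag{7}$$

Set

$$\mathcal E(i)=\sum_{u\in\mathbb Z}\Big[\frac1h\sum_{b=1}^hk_b(i)\big(\psi_u(i)-\psi_{u+2b}(i)\big)^2+\ell_h(i)\big(\psi_u(i)-\psi_{u+1}(i)\big)^2\Big].$$

For a shift $r$ there are at most $2r$ values of $u$ for which exactly one of $u$ and $u+r$ lies in $[0,t)$, and each contributes at most $1$. Together with (4), (6) and (7), this gives

$$\pi(\mathcal E)\le(4h+4h)+\big(4(h+1)+2\big)\le18h .$$

Finally, fix $i\in A$ and take the Fourier transform of $u\mapsto\psi_u(i)$. By Parseval's identity, the sum of squared differences at shift $r$ corresponds to the multiplier $4\sin^2(r\theta/2)$. For $1\le s\le h$ we have $\sin^2(s\theta/2)\le\min(1,h|\theta|)^2$. Lemma 5.1 with $\eta=\varepsilon/2$ therefore gives $\Delta(i)\le2560\,\varepsilon^{-3}\mathcal E(i)$. □

A density that is smooth in time, and has the right average over each window of $m$ steps, must be bounded below most of the time. The bound $g\le\Lambda$ is needed here to prevent the average from being carried by very narrow peaks.

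**Lemma 5.3** *If $g\le\Lambda$ and $t$ is a multiple of $m$, then*

$$\sum_{u=0}^{t-1}\pi\big\{i\in A:\ g_u(i)<\tfrac1{32}\big\}\le\frac{\varepsilon t}{100}+C\varepsilon^{-9}\,\frac{(D+h)^2}h .$$

*Proof.* Divide $[0,t)$ into windows of length $m$, and each window into blocks of length $h$. Fix a state $i$, which we suppress from the notation. Let $a_J$ be the average of $\psi_u$ over the block $J$. Define the *cost* of a window $W$ as

$$c(W)=\sum_{J\subset W}\sum_{u\in J}(\psi_u-a_J)^2+h\sum_{J,J'}(a_J-a_{J'})^2,$$

where the last sum runs over the blocks $J$ and their successors $J'$ within $W$. We have

$$\sum_{u\in J}(\psi_u-a_J)^2=\frac1h\sum_{u<v;\ u,v\in J}(\psi_u-\psi_v)^2,\qquad h(a_J-a_{J'})^2\le\sum_{u\in J}(\psi_u-\psi_{u+h})^2 .$$

Hence $\sum_Wc(W)\le2\Delta(i)$.

Call $W$ *full* if the average of $g_u$ over $W$ is at least $1/2$, and call $u$ *low* if $g_u<1/32$. Put $B=256\max(\Lambda,m^2/h^2)$. Note that $B\ge1024$. We claim that a full window contains at most $B\,c(W)$ low times.

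The claim is trivial if $c(W)\ge m/B$, so assume $c(W)<m/B$. Since $g_u\le\Lambda$ for all $u$, a full window contains at least $m/(4\Lambda)$ times with $g_u\ge1/4$. If all its block averages were below $1/8$, these times would contribute at least $m/(256\Lambda)\ge m/B$ to the cost. So some block has $a_J\ge1/8$.

By the Cauchy–Schwarz inequality, any two block averages in $W$ differ by at most $\sqrt{m\,c(W)}/h\le1/16$. Thus all of them are at least $1/16$. Each low time then contributes at least $1/1024$ to the cost, and the claim follows.

By (3), the states for which a given window is not full have stationary measure at most $4D/m\le\varepsilon/100$. Summing over windows and over $i\in A$, and using Lemma 5.2, we bound the left side of the lemma by

$$\frac{\varepsilon t}{100}+C\varepsilon^{-3}Bh .$$

Since $m=O(\varepsilon^{-2}(D+h))$, we have $Bh=O\big(\varepsilon^{-6}(D+h)^2/h\big)$. □

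## 6 Ambiguous Scales and Fixed Times

**Theorem 6.1** *For every finite irreducible chain and every $h\ge1$ with $\varepsilon(h)>0$,*

$$T_{\rm fix}\le\frac{C}{\varepsilon(h)^{13}}\cdot\frac{(D+h)^2}{h}.$$

*Proof.* Let $R=(D+h)^2/h$. Choose a multiple $t$ of $m$, with $t\ge4m$ and $t=O(\varepsilon^{-10}R)$, so large that the bound in Lemma 5.3 is at most $\varepsilon t/50$. For a state $x$ and a time $v$ let

$$N_x(v)=\Big\{i\in A:\ M^v_{xi}<\frac{\varepsilon^2}{256}\,\pi_i\Big\}.$$

Take $u_0$ and $g$ from Lemma 4.1. For $v\ge u_0$ we have $M^v_{xi}\ge\frac{\varepsilon^2}8\,g_{v-u_0}(i)\,\pi_i$. Lemma 5.3 therefore gives

$$\sum_{v=2m}^{t-1}\pi(N_x(v))\le\frac{\varepsilon t}{50}.$$

This sum has at least $t/2$ terms. So for any two states $x$ and $y$ there is a time $v<t$ with

$$\pi(N_x(v))+\pi(N_y(v))\le\frac{2\varepsilon}{25}<\frac\varepsilon4 .$$

The rest of $A$ has measure at least $\varepsilon/4$, and on it both $M^v_{x\,\cdot}$ and $M^v_{y\,\cdot}$ dominate $\varepsilon^2\pi/256$. The distance between these two distributions is thus at most $1-\varepsilon^3/1024$, and it cannot increase between times $v$ and $t$.

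Hence $\bar d(t)\le1-\varepsilon^3/1024$. By submultiplicativity, $T_{\rm fix}=O(\varepsilon^{-3}t)=O(\varepsilon^{-13}R)$. □

This leads to the characterization of both fixed-time parameters.

**Theorem 6.2** *For every finite irreducible chain,*

$$T_{\rm fix}\asymp\min_{h\ \text{ambiguous}}\frac{(D+h)^2}h,\qquad T_{\rm sep}\asymp\min_{h\ \text{ambiguous}}\frac{(T_{\rm mix}+h)^2}h .$$

*Proof.* The upper bound on $T_{\rm fix}$ is Theorem 6.1 with $\varepsilon(h)\ge1/2$.

For the upper bound on $T_{\rm sep}$, let $f$ and $f'$ be the densities of $M^t_{i\,\cdot}$ and $\hat M^t_{j\,\cdot}$. Then

$$\frac{M^{2t}_{ij}}{\pi_j}=\pi(ff')\ge\pi\big(\min(f,1)+\min(f',1)-1\big)\ge1-d(t)-\hat d(t),$$

where hats refer to the reversed chain. By (1) it follows that

$$T_{\rm sep}\le6\max(T_{\rm fix},\hat T_{\rm fix}).\tag{8}$$

The two chains have the same ambiguous scales, and both have discrepancy at most $T_{\rm mix}$. So Theorem 6.1, applied to both, gives the upper bound.

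For the lower bounds we may assume that the left sides are finite. Take $h=16T_{\rm fix}$ and $h=16T_{\rm sep}$ respectively. These scales are ambiguous by Lemma 3.2. By Lemma 3.1 the two quotients are at most $21T_{\rm fix}$ and $21T_{\rm sep}$. □

Theorem 7.2 of [13] gives a blind rule of mean length $O(T_{\rm mix}\log(1/\delta))$ whose output dominates $(1-\delta)\pi$. Since separation is submultiplicative, we see that a fixed time of the same order does as well whenever some scale comparable to $T_{\rm mix}$ is ambiguous. Conversely, if $T_{\rm sep}=O(T_{\rm mix})$, then Lemma 3.2 provides such a scale.

The term $\beta$ cannot be dropped in general: simple random walk on a bipartite graph has $\alpha(h)=1$ and never mixes. For lazy chains, however, (2) and Theorem 6.1 give the following zero–one law.

**Theorem 6.3** *For every lazy chain and every $h\ge1$,*

$$\alpha(h)\le C\left(\frac{(D+h)^2}{h\,T_{\rm fix}}\right)^{1/13}.$$

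Thus if $T_{\rm fix}=KD$ with $K$ large, then $\alpha(h)$ is small throughout the range $D/K\ll h\ll KD$. The biased cycle in the next section shows that this range cannot be extended at either end. We do not expect the exponent $13$ to be optimal.

## 7 Entropy Production

Ambiguity can often be verified from a single step of the chain. Let $q_{ij}=\pi_iM_{ij}$, and put

$$e=\sum_{i<j}(q_{ij}-q_{ji})\log\frac{q_{ij}}{q_{ji}},\qquad \kappa=\sum_{i<j}\frac{(q_{ij}-q_{ji})^2}{q_{ij}+q_{ji}},$$

omitting pairs with $q_{ij}=q_{ji}=0$. The number $e$ is the *entropy production* per step. The inequality $(y-z)\log(y/z)\ge2(y-z)^2/(y+z)$ gives $\kappa\le e/2$. Also $\kappa\le1$, even when one-way transitions make $e$ infinite. Both quantities vanish exactly for reversible chains.

**Theorem 7.1** *For every lazy chain,*

$$\tfrac12D\le T_{\rm fix}\le C(D+\kappa D^2),\qquad \tfrac34T_{\rm mix}\le T_{\rm sep}\le C(T_{\rm mix}+\kappa T_{\rm mix}^2).$$

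*Proof.* The lower bounds are in Lemma 3.1.

For the upper bounds, compare $b$ steps of the stationary chain $M$ with $b$ steps of the stationary chain $(M+\hat M)/2$. With $\bar q_{ij}=(q_{ij}+q_{ji})/2$, the relative entropy of the first path law with respect to the second is

$$b\sum_{i,j}q_{ij}\log\frac{q_{ij}}{\bar q_{ij}}\le b\sum_{i,j}\frac{(q_{ij}-\bar q_{ij})^2}{\bar q_{ij}}=b\kappa .$$

Under the second law the two endpoints are exchangeable. Pinsker's inequality and the triangle inequality therefore give

$$\pi(k_b)\ge1-\sqrt{2b\kappa}.\tag{9}$$

Let $h=\max\big(1,\lfloor\min(D,1/(8\kappa))\rfloor\big)$. Then $\alpha(h)\ge1/2$, by laziness if $h=1$ and by (9) otherwise. Also $\frac12\min(D,1/(8\kappa))\le h\le4D$, so $(D+h)^2/h=O(D+\kappa D^2)$. Now apply (2) and Theorem 6.1.

The reversed chain has the same $\kappa$, so the bound on $T_{\rm sep}$ follows from (8) and Lemma 3.1. □

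For example, take the lazy walk on an $n$-cycle, $n\ge4$, which steps forward with probability $(1+v)/4$ and backward with probability $(1-v)/4$, where $1/n\le v\le1$. Here $\kappa=v^2/2$, and $e\asymp\kappa$ for $v\le1/2$. The drift is $v/2$, so all hitting times are at most $2n/v$. Hence $D\le2n/v$ and $D+\kappa D^2\le4n^2$.

On the other hand, the displacement after $t$ steps has variance at most $t/2$. By Chebyshev's inequality, for $t\le n^2/200$ the walk lies with probability at least $0.84$ in a fixed arc of at most $n/2$ states. Thus $T_{\rm fix}>n^2/200$.

So Theorem 7.1 is sharp for all these $n$ and $v$. It forces $D\asymp n/v$, and the loss factor is $K=T_{\rm fix}/D\asymp nv$. By (9) and the proof of Lemma 3.2, $\alpha(h)$ is bounded below both at a scale of order $1/v^2\asymp D/K$ and at a scale of order $n^2\asymp KD$. These are the two ends of the range in Theorem 6.3.

Theorem 6.1 is stronger than Theorem 7.1, because it ignores irreversibility that does not persist. Consider the lazy walk on a long cycle with steps $+2$ and $-1$, of probabilities $1/6$ and $1/3$. It has $\kappa=1/2$. But its steps have mean zero, so by the local limit theorem on $\mathbb Z$ the numbers $\pi(k_b)$ are bounded below, uniformly in $b$ and $n$. Taking $h=\lceil D\rceil$ gives $T_{\rm fix}=O(D)$.

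## 8 The Poisson Rule from a Given Start

So far the starting state has been the worst one. We now take a given initial distribution $\sigma$, and any stopping rule from $\sigma$ to $\pi$. We work with the continuous-time chain with generator $L=M-I$, so that stopping at time $t$ means running $M$ for a Poisson number of steps. Laziness is not assumed in this section.

The first half of the next proof uses a change of rates familiar from thermodynamic uncertainty relations [4], [7], [20].

**Lemma 8.1** *If $0\le f\le1$ and $0<w\le t$, then*

$$\pi\Big(\sup_{0\le s\le w}\big|e^{(t+s)L}f-e^{tL}f\big|\Big)\le\frac w{4t}+w\sqrt{\frac\kappa{2t}} .$$

*Proof.* Put $\chi_{ij}=(q_{ij}-q_{ji})/(q_{ij}+q_{ji})$, with $0/0=0$. Let $N$ be the generator with rates $N_{ij}=L_{ij}(1-\chi_{ij})$ for $i\ne j$. Then $\pi_iN_{ij}$ is the harmonic mean of $q_{ij}$ and $q_{ji}$. So $N$ is self-adjoint, and since the harmonic mean is at most the arithmetic mean,

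$$0\le\mathcal N(g):=-\langle Ng,g\rangle\le-\langle Lg,g\rangle\qquad\text{for all real } g.$$

We pass from $e^{(t+s)L}$ to $e^{tL}$ by way of $e^{tL+sN}$.

First, $tL+sN=(t+s)L'$, where $L'$ has rates $L_{ij}(1-\eta\chi_{ij})$ and

$$\eta=\frac s{t+s}\le\frac w{t+w}\le\frac12 .$$

At the state $i$, the relative entropy of the $L$-chain with respect to the $L'$-chain accumulates at the rate

$$\sum_{j\ne i}L_{ij}\big(-\log(1-\eta\chi_{ij})-\eta\chi_{ij}\big)\le\eta^2\varphi(i),\qquad \varphi(i):=\sum_{j\ne i}L_{ij}\chi_{ij}^2 .$$

Hence the relative entropy of the two path laws on $[0,t+s]$, started at $i$, is at most

$$J(i)=\Big(\frac w{t+w}\Big)^2\int_0^{t+w}e^{rL}\varphi(i)\,dr .$$

This bound does not depend on $s$. As $\pi(\varphi)=\kappa$, we have $\pi(J)\le w^2\kappa/t$. The inequalities of Pinsker and Jensen give

$$\pi\Big(\sup_s\big|e^{(t+s)L}f-e^{tL+sN}f\big|\Big)\le\pi\big(\sqrt{J/2}\big)\le w\sqrt{\frac\kappa{2t}} .$$

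Second, let $G=tL+sN$. For any $g$ we have $\frac d{dr}\|e^{rG}g\|_2^2\le-2t\,\mathcal N(e^{rG}g)$, so

$$\int_0^1\mathcal N(e^{rG}g)\,dr\le\frac{\|g\|_2^2}{2t}.$$

The same holds for the adjoint $G^*$. Duhamel's formula and the Cauchy–Schwarz inequality now give

$$\big|\langle\partial_se^Gg,g'\rangle\big|=\Big|\int_0^1\big\langle Ne^{rG}g,\ e^{(1-r)G^*}g'\big\rangle\,dr\Big|\le\frac{\|g\|_2\|g'\|_2}{2t}.$$

Taking $g=f-1/2$, we get $\|\partial_se^Gf\|_2\le1/(4t)$. Therefore

$$\pi\Big(\sup_s\big|e^{tL+sN}f-e^{tL}f\big|\Big)\le\int_0^w\|\partial_se^Gf\|_2\,ds\le\frac w{4t}.$$

Adding the two estimates proves the lemma. □

**Theorem 8.2** *Let $\Gamma$ be a stopping rule from $\sigma$ to $\pi$ for the continuous-time chain. For $a\ge0$ and $0<w\le t$,*

$$\big\|\sigma e^{(a+w+t)L}-\pi\big\|\le\Pr\big(\Gamma\notin[a,a+w]\big)+\frac w{4t}+w\sqrt{\frac\kappa{2t}} .$$

*In particular, if $H=H(\sigma,\pi)$ and $0<\delta<1$, the chain is within $\delta$ of $\pi$ from time $O(H/\delta^2+\kappa H^2/\delta^4)$ on.*

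*Proof.* Let $f$ be the indicator of a set of states. Since $X_\Gamma$ has law $\pi$,

$$\mathrm Ef(X_{a+w+t})-\pi(f)=\mathrm E\big(f(X_{a+w+t})-e^{tL}f(X_\Gamma)\big).$$

On the event $a\le\Gamma\le a+w$, the strong Markov property replaces $f(X_{a+w+t})$ by $e^{(t+s)L}f(X_\Gamma)$, where $s=a+w-\Gamma$. Lemma 8.1 bounds the contribution of this event. The complement contributes at most its probability.

For the last assertion we may assume $H>0$. Use an optimal rule, whose mean length is also $H$ in continuous time. Take $a=0$ and $w=3H/\delta$, apply Markov's inequality, and choose $t\ge w$ so that each of the last two terms is at most $\delta/3$. □

Thus if some stopping rule for $\pi$ is concentrated in a window of width $w$, a fixed time $O(w+\kappa w^2)$ beyond that window reaches any given constant accuracy, apart from the probability of missing the window.

We close with an inequality for eigenvalues. Oberreiter, Seifert and Barato [15] conjectured that a coherent oscillation of frequency $\omega$ and damping rate $\gamma$ requires entropy production $e\ge\omega^2/\gamma$. An optimal stopping rule yields this inequality up to a factor that tends to $1$ when the oscillation long outlives $T_{\rm mix}$. The first step below is a Cauchy–Schwarz estimate of the kind used in [21].

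**Proposition 8.3** *Let $\lambda\ne1$ be an eigenvalue of $M$, and put $\gamma=1-\operatorname{Re}\lambda$ and $\omega=\operatorname{Im}\lambda$. If $\gamma T_{\rm mix}<1$, then*

$$e\ge2\kappa\ge(1-\gamma T_{\rm mix})^2\,\frac{\omega^2}\gamma .$$

*Proof.* Let $Mf=\lambda f$ with $\|f\|_2=1$. Taking real and imaginary parts of $\langle Mf,f\rangle$ gives

$$2\gamma=\sum_{i<j}(q_{ij}+q_{ji})|f_i-f_j|^2,\qquad \omega=\sum_{i<j}(q_{ij}-q_{ji})\operatorname{Im}(f_j\bar f_i).$$

Since $|\operatorname{Im}(f_j\bar f_i)|\le\|f\|_\infty|f_i-f_j|$, we obtain $\omega^2\le2\gamma\kappa\|f\|_\infty^2$.

Let $u=|f|$ attain its maximum at $s$. We have $Mu\ge|\lambda|u\ge(1-\gamma)u$. Let $x$ be the vector of exit frequencies of an optimal rule from $s$ to $\pi$. Then $x\ge0$ and $\sum_jx_j=H(s,\pi)$, and Lemma 4.2 of [13] gives $x(M-I)=\pi-\delta_s$. Hence

$$1-\|f\|_\infty\ge\pi(u)-u(s)=\sum_jx_j(Mu-u)(j)\ge-\gamma T_{\rm mix}\|f\|_\infty .$$

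So $\|f\|_\infty\le1/(1-\gamma T_{\rm mix})$, and the result follows. □
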